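\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mX}{\mathcal{X}}
\newcommand{\mY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PMI}{\mathrm{PMI}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\Lin}{\Lambda_{\mathrm{in}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{The Modality Gap That CLIP Needs to Match\\
Low-Dimensional Point Sets: A Sharp Worst-Case Trade-off}
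\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
KME-CLIP represents each datapoint by $m$ weighted points. It is known to be more expressive than CLIP under a low modality gap, but only when the dimension of CLIP is logarithmic in the number of classes. We determine the worst-case advantage of low-dimensional point sets when CLIP may use any dimension and temperature. We measure information by the negative population contrastive loss, and the gap by the log-odds that a query retrieves its own modality from a mixed pool. Fix $m\ge2$ and $\gamma\ge0$. Consider finite data with pointwise mutual information at most $H$ and marginal probabilities at most $e^{-H}$, and a zero-gap KME-CLIP model with a Gaussian kernel in dimension $d=o(H)$. We prove that, up to additive errors $o(H)$, CLIP with gap at most $\gamma H$ can always retain a fraction $\Phi_m(\gamma)$ of this model's information, and that on data built from a high-dimensional expander it cannot retain more. Here $\Phi_m$ is the value of an explicit linear program. It equals $1/m$ at $\gamma=0$, has order $\min\{1,\log^2(2+\gamma)/m\}$, and first reaches $1$ at $\gamma=2^m-2$. The condition $d=o(H)$ cannot be relaxed to $d=O(H)$, where two points already make the fraction arbitrarily small.
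\end{abstract}

\section{Introduction}

Multimodal contrastive learning, as in CLIP \citep{radford2021}, pursues two goals. The similarity should approximate the pointwise mutual information (PMI), which minimizes the population loss \citep{oord2018}. The two modalities should also occupy the same region of the embedding space, and the failure of this property is called the modality gap \citep{liang2022}.

\citet{yoshida2026} showed that these goals can conflict for CLIP while being compatible for KME-CLIP, their similarity based on weighted point sets. In their example, each datapoint mixes two of $N$ classes. KME-CLIP fits it with two points on a circle, whereas CLIP with a low modality gap fails in dimension below $\log_9N$ (their Theorems~6 and~7). They stress that this is a low-dimensional statement that says nothing at dimension $512$. This leaves open whether a point set has an advantage that no increase in dimension removes, and how large it can be.

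In this paper, we answer both questions for the population loss on finite data. A different measure of the gap is needed, because their criterion can always be met by adding logarithmically many coordinates. We use the \emph{retrieval gap}, the average log-odds that a query retrieves its own modality from a pool containing both. It is zero for their KME-CLIP construction and whenever the two embedding distributions coincide.

We make the following contributions. Below, $m\ge2$ and $\gamma\ge0$ are fixed, information means the negative population loss, and $H$ is such that $\PMI\le H$ and all marginal probabilities are at most $e^{-H}$.
\begin{enumerate}
\item We construct conditionally independent data on which KME-CLIP with $m$ points on a circle captures almost $H$ nats with zero gap. CLIP with gap at most $\gamma H$ captures essentially at most $\Phi_m(\gamma)H$, in every dimension and at every temperature (Theorem~\ref{thm:lower}). In the worst case, CLIP without a gap thus retains a fraction $1/m$. Retaining one half takes $\gamma=e^{\Theta(\sqrt m)}$ for large $m$, and retaining everything takes $\gamma=2^m-2$ (Proposition~\ref{prop:phi}).
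\item We prove that this separation is the largest possible for point sets of dimension $d=o(H)$. On any such data, every zero-gap Gaussian KME-CLIP model with $m$ points can be converted into a CLIP model that attains the trade-off $\Phi_m$ up to additive errors $o(H)$ (Theorem~\ref{thm:upper}).
\item We show that the range $d=o(H)$ is sharp. When $d$ is a large constant multiple of $H$, two antipodal points can represent PMI exactly while CLIP with gap at most $\gamma H$ captures an arbitrarily small fraction of the mutual information (Theorem~\ref{thm:high}).
\end{enumerate}

\section{Preliminaries}

\subsection{CLIP and KME-CLIP}

Let $(X,Y)\sim p$ take values in a finite set $\mX\times\mY$, with positive marginals $p(x)$ and $p(y)$. We call the two modalities image and text. Logarithms are natural unless a base is shown.

A \emph{CLIP model} consists of unit vectors $g^\mX(x)$ and $g^\mY(y)$ in a Euclidean space of any finite dimension, together with a temperature $\tau>0$. Its similarity is $S(x,y)=g^\mX(x)^\top g^\mY(y)/\tau$.

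A \emph{KME-CLIP model with $m$ points in $\R^d$} assigns to $x$ points $f_i^\mX(x)\in\R^d$ and weights $w_i^\mX(x)>0$ for $i\in[m]=\{1,\dots,m\}$, and does the same for $y$. We always use the Gaussian kernel $k(u,v)=\exp(-\nor{u-v}^2/(2\sigma^2))$, with any $\sigma>0$. The similarity is
\begin{equation}\label{eq:kme}
S(x,y)=\log\sum_{i,j\in[m]}w_i^\mX(x)\,w_j^\mY(y)\,k\bigl(f_i^\mX(x),f_j^\mY(y)\bigr).
\end{equation}
The letter $d$ always refers to KME-CLIP.

For either model, the in-modal similarities $S^\mX(x,x')$ and $S^\mY(y,y')$ are given by the same formula, with both arguments passed through the same encoder. A model has a \emph{shared encoder} if $\mX=\mY$ and its two encoders agree.

\subsection{Pointwise mutual information and captured information}

The population contrastive loss is $L_S=\Lambda-\E_{p(x,y)}[S(x,y)]$, where
\[
\Lambda:=\tfrac12\E_{p(x)}\log\E_{p(y')}e^{S(x,y')}+\tfrac12\E_{p(y)}\log\E_{p(x')}e^{S(x',y)}.
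\]
We call $J:=-L_S$ the \emph{information} captured by the model. It satisfies $J\le I(X;Y)$, with equality when $S$ differs by a constant from $\PMI(x,y)=\log\frac{p(x,y)}{p(x)p(y)}$. Every real matrix is the similarity of some CLIP model, so unconstrained CLIP comes arbitrarily close to $I(X;Y)$.

We measure both information and gap against one parameter.

\begin{assumption}[Information scale]\label{as:scale}
For all $x$ and $y$, we have $\PMI(x,y)\le H$ and $p(x),p(y)\le e^{-H}$.
\end{assumption}

For example, this holds whenever both marginals are uniform on $e^H$ datapoints.

\section{Proposed measure of modality gap}

\subsection{Key insight: the existing criteria do not constrain the loss}

\citet{yoshida2026} use three criteria. Their Definition~2 asks that, for images $x,x'$ with sufficiently low in-modal PMI, some text $y$ has $S^\mX(x,x')\le S(x,y)$. Their experiments report the distance between the two centroids (Gap) and the mean cosine similarity of true pairs (Align). All three can be met without changing the loss.

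\begin{proposition}\label{prop:gauge}
Let $|\mX|\ge2$ and $\epsilon>0$. By adding $O(\log|\mX|)$ coordinates and lowering the temperature, any CLIP model can be changed so that $S$ is only shifted by a constant, $\mathrm{Gap}\le\epsilon$, $\mathrm{Align}\ge1-\epsilon$, and $S^\mX(x,x')\le S(x,y)$ for all $x\ne x'$ and all $y$.
\end{proposition}

The proof is in Appendix~\ref{app:gauge}. The in-modal PMI of an image with itself is nonnegative, so the last property implies their Definition~2. Hence the logarithmic dimension in their Theorem~6 is, up to a constant factor, the most that this definition can ever cost.

\subsection{Proposed measure: retrieval gap}

We keep their idea of comparing in-modal and cross-modal similarities, and apply it to both modalities through the softmax.

\begin{definition}[Retrieval gap]
The \emph{retrieval gap} of a model is $G:=\Lin-\Lambda$, where
\[
\Lin:=\tfrac12\E_{p(x)}\log\E_{p(x')}e^{S^\mX(x,x')}+\tfrac12\E_{p(y)}\log\E_{p(y')}e^{S^\mY(y,y')}.
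\]
\end{definition}

Suppose that a query retrieves one item, by a softmax over similarities, from a population that is half images and half texts. Then $G$ is the average log-odds that the item has the modality of the query. It is a kernel-smoothed form of the symmetric divergence that \citet{cai2026} isolate in the CLIP loss.

The gap vanishes whenever the image and text embeddings have the same distribution. This includes every shared encoder on data with equal marginals, such as the construction in Theorem~7 of \citet{yoshida2026}. It also vanishes for the ideal embedding that motivates KME-CLIP. If $X$ and $Y$ are independent given a latent $Z$, then $\exp(\PMI)$ is the $L^2$ inner product of $p(x|\cdot)/p(x)$ and $p(y|\cdot)/p(y)$. Both embeddings average to the constant function $1$, so all four partition functions equal $1$.

\section{Theory}\label{sec:theory}

\subsection{The trade-off function}

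For $j\in[m]$ and $t\in\{0,\dots,m\}$, let $e_j(t):=\binom tj/\binom mj$. Every $\phi:\{0,\dots,m\}\to\R$ with $\phi(0)=0$ has a unique expansion $\phi=\sum_{j=1}^ma_je_j$, and we write $\nor\phi_*:=\sum_j|a_j|$.

\begin{definition}[Trade-off function]
For $\gamma\ge0$, call $\phi$ \emph{$\gamma$-feasible} if $\phi(0)=0$, $\phi\le1$, and $\nor\phi_*\le1+\gamma$. Let
\[
\Phi_m(\gamma):=\max_{\phi\ \gamma\text{-feasible}}\ \min_{t\in[m]}\phi(t).
\]
\end{definition}

For intuition, suppose that two datapoints have $t$ points in common and that each point has frequency about $e^{-H}$. The outer logarithm in \eqref{eq:kme} gives a similarity of about $H$ for every $t\ge1$. CLIP can realize $H\phi(t)$ with one coordinate for each set of $j$ points, but a negative $a_j$ requires opposite signs in the two encoders. These signs disappear within a modality, so in-modal similarities reach $H\nor\phi_*$. The excess over $H$ appears as a gap.

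\begin{proposition}\label{prop:phi}
Let $m\ge2$ and $\gamma\ge0$.
\begin{enumerate}
\item[(a)] Every $\gamma$-feasible $\phi$ has $\phi(1)\le\frac{2+\gamma}{2m}$, and $\Phi_m(\gamma)=\frac{2+\gamma}{2m}$ when $\gamma\le2$.
\item[(b)] $\Phi_m(\gamma)=1$ if and only if $\gamma\ge2^m-2$.
\item[(c)] $\Phi_m(\gamma)$ is within universal constant factors of $\min\{1,\log^2(2+\gamma)/m\}$.
\end{enumerate}
\end{proposition}

We prove this in Appendix~\ref{app:phi}. For two points, it gives $\Phi_2(\gamma)=\min\{1,\frac12+\frac\gamma4\}$.

\subsection{Theoretical guarantee for CLIP}

We first show that CLIP can always attain this trade-off. No latent structure is assumed, and the KME-CLIP model need not fit the data.

\begin{theorem}[Conversion of KME-CLIP into CLIP]\label{thm:upper}
Let Assumption~\ref{as:scale} hold, and let $m\ge2$, $\gamma\ge0$, and $d\le H$. Consider any KME-CLIP model with $m$ points in $\R^d$, with information $J_0$ and retrieval gap $G_0$. Then some CLIP model satisfies
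\[
G\le\gamma H+\Delta
\qquad\text{and}\qquad
J\ge\Phi_m(\gamma)\,(J_0-G_0)-\Delta,
\qquad\text{where }\Delta:=9d\log\frac{4mH}{d}.
\]
\end{theorem}

For fixed $m$, we have $\Delta=o(H)$ whenever $d=o(H)$. The proof, in Appendix~\ref{app:upper}, hashes the points and applies an optimal $\phi$ to the number of common hash values, separately at each level of rarity.

\subsection{Limitation of CLIP in every dimension}

\paragraph{Setup.}
As in the $2$-mixture model of \citet{yoshida2026}, each datapoint will be a mixture of a few classes. We allow only a sparse, expanding family of mixtures.

\begin{assumption}[$m$-chain model]\label{as:chain}
Let $q$ be a prime, $n\ge1$, and $\nu$ a probability distribution on $[m]$. The space $\mX=\mY$ consists of all chains $x=(x_1\subset\dots\subset x_m)$ of subspaces of $\F_q^{2n+m+1}$ with $\dim x_i=n+i$. To sample a pair, draw $t\sim\nu$, a uniform set $A\subseteq[m]$ of size $t$, and a uniform chain $X$. Then draw $Y$ uniformly among the chains with $Y_i=X_i$ for all $i\in A$.
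\end{assumption}

Here $X$ and $Y$ are independent and identically distributed given $Z=(A,(X_i)_{i\in A})$. Both marginals are uniform, so Assumption~\ref{as:scale} holds with $H=\log|\mX|$.

\paragraph{Results.}
The next theorem is our main lower bound. Its proof is in Appendix~\ref{app:lower}.

\begin{theorem}[Dimension-free separation]\label{thm:lower}
Let $m\ge2$ and $0<\epsilon<1$. Under Assumption~\ref{as:chain}, fix $q\ge(9^mm^2/\epsilon)^2$, let $n$ be sufficiently large, and put $H=\log|\mX|$.
\begin{enumerate}
\item[(a)] For every $\nu$, a shared-encoder KME-CLIP model with $m$ points on the unit circle has $G=0$ and $J\ge(1-\epsilon)H\ge(1-\epsilon)I(X;Y)$.
\item[(b)] For every $\gamma\ge0$, there is a $\nu$, depending only on $m$ and $\gamma$, with the following property. For all $c\ge0$, every CLIP model with $G\le\gamma H+c$ has
\[
J\le(1+\epsilon)\,\Phi_m(\gamma)\,(H+c).
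\]
\item[(c)] If $\nu$ is the point mass at $1$, then $e^S$ in (a) can be taken uniformly as close to $\exp(\PMI)$ as desired, while every CLIP model has $J\le\frac{1+\epsilon}m\bigl(H+\frac12\max\{G,0\}\bigr)$.
\end{enumerate}
\end{theorem}

Taking $c=\Delta$, then $n\to\infty$ and $\epsilon\to0$, shows that the factor $\Phi_m(\gamma)$ in Theorem~\ref{thm:upper} is optimal for every $m\ge2$ and $\gamma\ge0$, already for $d=2$.

\begin{remark}[Negatives from both modalities]
Suppose that each query is contrasted with negatives from both modalities, as in SimCLR \citep{chen2020}. Each partition function in $\Lambda$ is then averaged with its in-modal counterpart, so the negative loss is at most $\min\{J,J-G\}+\log2$. On the data in (c), this is at most $(1+\epsilon)H/m+\log2$ for \emph{every} CLIP model. The KME-CLIP model in (a) still attains $(1-\epsilon)H$. For this loss, the separation needs no constraint on the gap.
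\end{remark}

Finally, the restriction on $d$ in Theorem~\ref{thm:upper} is necessary. The following result is proved in Appendix~\ref{app:high}.

\begin{theorem}[Unbounded separation with two high-dimensional points]\label{thm:high}
Let $0<\rho\le1/2$. For all sufficiently large $d$, there are data with uniform marginals on $e^H$ datapoints, where $3\rho d\le H\le3\rho d+1$, such that:
\begin{enumerate}
\item[(a)] A shared-encoder KME-CLIP model with two antipodal points on the unit sphere of $\R^d$ has $S=\PMI+\mathrm{const}$, $G=0$, and $J=I(X;Y)\ge\rho H/7$.
\item[(b)] Every CLIP model has $J\le2\rho^2(H+G)$.
\end{enumerate}
\end{theorem}

Thus CLIP with $G\le\gamma H+o(H)$ retains a fraction at most $14(1+\gamma)\rho+o(1)$. This is below $\Phi_2(\gamma)$ for small fixed $\rho$, although $d=O(H)$ and $I(X;Y)=\Omega(H)$.

\section{Related Work}

\paragraph{Modality gap.}
\citet{jiang2023} showed that making paired features identical, a much stronger requirement than $G=0$, can harm downstream prediction. \citet{cai2026} identified a divergence term in the population loss that favors a gap. \citet{okuno2019} studied the restriction of shared-encoder inner products to positive definite kernels. \citet{betser2026} bounded the alignment of a shared encoder by maximal correlation, and the proof of Theorem~\ref{thm:high} uses this idea. The closest result to ours is Theorem~6 of \citet{yoshida2026}. We know of no earlier matching bounds that relate the gap to the attainable loss in unrestricted dimension.

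\paragraph{Single vectors and point sets.}
Weighted point sets were introduced for CLIP by \citet{uesaka2025}. \citet{jayaram2026}, \citet{jayarametal2026}, and \citet{agarwal2026} proved dimension lower bounds for single vectors that approximate multi-vector similarities or their rankings. Such separations disappear when the dimension is unrestricted, since CLIP is then a universal approximator \citep{stuart2026}. Our conversion uses the hash family of \citet{datar2004}. Hashing a point set into a single vector is also the idea behind MUVERA \citep{dhulipala2024}.

\paragraph{Other related work.}
Chains of subspaces are standard high-dimensional expanders; see \citet{hopkins2026} for their use at subpolynomial degree. Lemmas~\ref{lem:incl} and~\ref{lem:es} are known tools, which we reprove in the form we need. They follow the commutation argument of \citet{stanley1988}, the analysis of partite walks by \citet{dikstein2019}, and the approximate Efron--Stein decomposition of \citet{gur2022}. The program for $\Phi_m$ asks for a low-weight approximation of the OR function. Its estimate uses Chebyshev polynomials and Markov's inequality, as in \citet{nisan1994} and \citet{servedio2012}.

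\section{Conclusion}

We have determined the worst-case advantage of a zero-gap KME-CLIP model with a fixed number $m$ of points in dimension $o(H)$ over CLIP with a given retrieval gap. It is a factor $m$ without a gap, and removing it takes a gap of $(2^m-2)H$, whatever the dimension of CLIP.

These are worst-case statements about the population loss. They do not cover finite batches, and we make no claim that real image--text data resemble the chain model. Two natural next steps are to find the exact trade-off when $d/H$ tends to a positive constant, and to determine the batch size at which the separation sets in.

\appendix

\section{Proof of auxiliary results}

\subsection{Proof of Proposition~\ref{prop:gauge}}\label{app:gauge}

\begin{proof}
By Hoeffding's inequality for random sign vectors, there are unit vectors $(n_x)_{x\in\mX}$ in dimension $O(\log|\mX|)$ with pairwise inner products at most $1/4$. With $a=1/6$, replace the embeddings by the unit vectors
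\[
\Bigl(a\,g^\mX(x),\ \tfrac12\sqrt{1-a^2},\ \tfrac{\sqrt3}2\sqrt{1-a^2}\,n_x\Bigr)
\qquad\text{and}\qquad
\Bigl(a\,g^\mY(y),\ \sqrt{1-a^2},\ 0\Bigr).
\]
Cross-modal inner products become $a^2g^\mX(x)^\top g^\mY(y)+\frac12(1-a^2)\ge\frac{11}{24}$. Those between distinct images are at most $a^2+\frac7{16}(1-a^2)=\frac{29}{64}<\frac{11}{24}$.

Next, apply $z\mapsto(bz,\sqrt{1-b^2})$ to all embeddings, with $0<b<1$ small. This preserves the order of inner products and gives $\mathrm{Gap}\le2b$ and $\mathrm{Align}\ge1-2b^2$. With temperature $a^2b^2\tau$, the new similarity is $S$ plus a constant.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:phi}}\label{app:phi}

\begin{proof}
(a) We have $\phi(1)=a_1/m$ and $\sum_ja_j=\phi(m)\le1$. Hence $2a_1\le\sum_j(a_j+|a_j|)\le2+\gamma$. For $\gamma\le2$, take $\phi=(1+\frac\gamma2)e_1-\frac\gamma2e_2$. For $0\le t\le m-1$,
\[
\phi(t+1)-\phi(t)=\frac{1+\gamma/2}m-\frac{\gamma t}{m(m-1)}\ge\frac{1-\gamma/2}m\ge0.
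\]
Since $\phi(m)=1$, this function is feasible, and its minimum on $[m]$ is $\phi(1)=\frac{2+\gamma}{2m}$.

(b) The value $1$ forces $\phi(t)=\one[t\ge1]=\sum_{j=1}^m(-1)^{j-1}\binom tj$, for which $\nor\phi_*=2^m-1$.

(c) For the upper bound, let $\phi$ be optimal, so that $0\le\phi\le1$. If $T$ is binomial with parameters $m$ and $\theta$, then $\sum_ja_j\theta^j=\E\phi(T)\in[0,1]$. Truncate this polynomial at degree $k=\lceil\log_2(2+\gamma)\rceil$. On $[0,\frac12]$ the error is at most $(1+\gamma)2^{-k-1}\le\frac12$, so the truncation stays within $1$ of $\frac12$. Markov's inequality states that a polynomial of degree at most $k$, bounded by $1$ on an interval of length $l$, has derivative at most $2k^2/l$ there. Thus $a_1\le4k^2$, and $\Phi_m(\gamma)\le\phi(1)\le\min\{1,4k^2/m\}$.

For the lower bound, let $k=\lfloor\log_9(1+\gamma)\rfloor$. If $k=0$, we use $\Phi_m(\gamma)\ge1/m$. Otherwise let $C_k$ be the Chebyshev polynomial of degree $k$, and put $Q(s)=C_k(1+\frac2m-2s)$. Then $|Q|\le1$ on $[\frac1m,1]$. Since $C_k$ is convex on $[1,\infty)$ and $C_k'(1)=k^2$, we also have $Q(0)\ge1+2k^2/m$. Therefore
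\[
\phi(t):=\frac{Q(0)-Q(t/m)}{Q(0)+1}\in\Bigl[\frac{k^2}{m+k^2},\,1\Bigr]\qquad\text{for }t\in[m].
\]
The recurrence $C_{k+1}(z)=2zC_k(z)-C_{k-1}(z)$ shows that the absolute values of the coefficients of $Q$ sum to at most $9^k$. For $j\ge1$, the number $(t/m)^j$ is the probability that $j$ uniform draws from $[m]$ all fall in $[t]$. Conditioning on the number of distinct draws writes it as a convex combination of $e_1(t),\dots,e_m(t)$. Hence $\nor\phi_*\le9^k\le1+\gamma$, and $\Phi_m(\gamma)\ge k^2/(m+k^2)$.
\end{proof}

\section{Proof of theorems in Section~\ref{sec:theory}}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Rescale the points so that $k(u,v)=e^{-\nor{u-v}^2}$. We write $\Ent$ for Shannon entropy.

\paragraph{Step 1: reduction to one pair of points.}
For each $(x,y)$, select a largest term of the sum in \eqref{eq:kme}. Let $U,V$ be its points and $W,W'$ its weights, viewed as random variables under $p$. Let $D=\E\nor{U-V}^2$, and let $\hat U=\lfloor U\rfloor$ and $\hat V=\lfloor V\rfloor$ be the coordinatewise roundings. The KME-CLIP similarity satisfies
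\[
\E S\le2\log m+\E\log W+\E\log W'-D.
\]
Fix $(x,y)$ in the support of $p$, and write $u$ and $w$ for its values of $U$ and $W$. For every $(x',y')$, the number $w\,W(x',y')\,k(u,U(x',y'))$ is one term of $e^{S^\mX(x,x')}$. Averaging over $(x',y')\sim p$ and keeping only the event $\hat U=\lfloor u\rfloor$ gives
\[
\E_{p(x')}e^{S^\mX(x,x')}\ge w\,e^{-d}\,\Pr(\hat U=\lfloor u\rfloor)\,\E[W\mid\hat U=\lfloor u\rfloor].
\]
By Jensen's inequality, the expected logarithm of the right side is at least $2\E\log W-d-\Ent(\hat U)$. The same argument applies to texts. Since $J_0-G_0=\E S-\Lin$, the weights cancel:
\[
J_0-G_0\le\tfrac12\Ent(\hat U)+\tfrac12\Ent(\hat V)-D+d+2\log m.
\]
Both entropies are at most $I(\hat U;\hat V)+\Ent(\hat U-\hat V)$. We apply Gibbs' inequality with the distribution $3^{-d}2^{-\nor z_1}$ on $\Z^d$, and use $|\lfloor a\rfloor-\lfloor b\rfloor|\le\frac54+(a-b)^2$. This gives
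$\Ent(\hat U-\hat V)\le d\log3+(\frac54d+D)\log2\le2d+\frac34D$. Therefore
\begin{equation}\label{eq:step1}
J_0-G_0\le I(\hat U;\hat V)-D/4+3d+2\log m.
\end{equation}

\paragraph{Step 2: information comes from rare points.}
Put $s=H/\sqrt d$ and $r=m^2Hs/d$. Since $d\le H$, we have $\sqrt d\le s\le r$. Let $\alpha_R(u)$ be the probability that some point of $X$ is within distance $R$ of $u$, and define $\beta_R(u)$ in the same way for $Y$. For $a,b\in\Z^d$, let
\[
\ell(a,b):=\min\{H,\,-\log\alpha_{3r}(a),\,-\log\beta_{3r}(b)\}\in[0,H].
\]
The event $\{\hat U=a,\hat V=b\}$ implies the two events that define $\alpha_{3r}(a)$ and $\beta_{3r}(b)$. Using $\PMI\le H$, we get
\[
\Pr(\hat U=a,\hat V=b)\le\min\{e^H\alpha_{3r}(a)\beta_{3r}(b),\,\beta_{3r}(b),\,\alpha_{3r}(a)\}=e^{\ell(a,b)}\alpha_{3r}(a)\beta_{3r}(b).
\]
Substituting this into the definition of mutual information and applying Jensen's inequality yields
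\[
I(\hat U;\hat V)\le\E\ell(\hat U,\hat V)+\log\sum_{a\in\Z^d}\alpha_{3r}(a)+\log\sum_{b\in\Z^d}\beta_{3r}(b).
\]
Each sum is at most $m$ times the largest number of lattice points in a ball of radius $3r$. The unit cubes centered at these lattice points lie in a ball of radius $3.5r$, whose volume is at most
$(3.5r\sqrt{2\pi e/d})^d\le(16r/\sqrt d)^d=(4mH/d)^{2d}$. Hence
\begin{equation}\label{eq:step2}
I(\hat U;\hat V)\le\E\ell(\hat U,\hat V)+2\log m+4d\log(4mH/d).
\end{equation}

\paragraph{Step 3: hashing.}
Let $h(u)=\lfloor\zeta^\top u/s+\xi\rfloor$, where $\zeta$ is standard Gaussian in $\R^d$ and $\xi$ is independent and uniform on $[0,1]$. For $u\ne v$, the collision probability is $\E\max\{0,1-|\zeta^\top(u-v)|/s\}$. The variable $\zeta^\top(u-v)$ has mean absolute value at most $\nor{u-v}$ and density at most $1/\nor{u-v}$, so
\begin{equation}\label{eq:hash}
1-\nor{u-v}/s\ \le\ \Pr(h(u)=h(v))\ \le\ s/\nor{u-v}.
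\end{equation}
Define the rarity of a point by $c(u):=\min\{H,-\log\alpha_r(u),-\log\beta_r(u)\}$. For datapoints $z,z'$ of either modality and $\theta\in[0,H]$, let
\[
B_\theta(z):=\{h(u):u\text{ is a point of }z,\ c(u)>\theta\},
\qquad
M(z,z'):=\E_h\int_0^H\one[B_\theta(z)\cap B_\theta(z')\ne\emptyset]\,\mathrm d\theta.
\]
The function $M$ is symmetric and takes values in $[0,H]$.

We first bound $M$ from below on true pairs. If $\nor{U-V}\le s$, then $U$ and $V$ are both within $2r$ of $\hat U$ and of $\hat V$, so $c(U),c(V)\ge\ell(\hat U,\hat V)$. By \eqref{eq:hash} and $H/s=\sqrt d$,
\[
M(X,Y)\ge\ell(\hat U,\hat V)-\sqrt d\,\nor{U-V}.
\]
If $\nor{U-V}>s$, this still holds because the right side is negative. Now $\sqrt d\,\nor{U-V}\le d+\nor{U-V}^2/4$, so \eqref{eq:step1} and \eqref{eq:step2} give
\begin{equation}\label{eq:Mlower}
\E M(X,Y)\ge J_0-G_0-4d-4\log m-4d\log(4mH/d).
\end{equation}

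We next bound $M$ from above on independent pairs. By \eqref{eq:hash}, the probability that some point of $z$ collides with some point of $z'$ at distance more than $r$ is at most $m^2s/r=d/H$. Thus $M(z,z')\le d+\max c(u)$. The maximum runs over the points $u$ of $z$ that are within $r$ of a point of $z'$, and is $0$ if there are none. If $z'$ is drawn from either marginal, a given $u$ qualifies with probability at most $e^{-c(u)}$. So, for every $z$,
\begin{equation}\label{eq:Mupper}
\E_{z'}e^{M(z,z')}\le e^d(m+1).
\end{equation}

\paragraph{Step 4: the CLIP model.}
Let $\phi=\sum_ja_je_j$ attain $\Phi:=\Phi_m(\gamma)$, and put $b_j=a_j/\binom mj$. We use coordinates $(h,\theta,F)$, where $F\subset\Z$ and $1\le|F|\le m$. The inner product averages over $h$, integrates over $\theta\in[0,H]$, and sums over $F$. Define
\[
\psi^\mX(x)_{h,\theta,F}=\sqrt{|b_{|F|}|}\,\one[F\subseteq B_\theta(x)],
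\qquad
\psi^\mY(y)_{h,\theta,F}=\operatorname{sgn}(b_{|F|})\sqrt{|b_{|F|}|}\,\one[F\subseteq B_\theta(y)].
\]
There are finitely many such vectors, so they span a finite-dimensional space. Counting common subsets gives
\[
\ip{\psi^\mX(x),\psi^\mY(y)}=\E_h\int_0^H\phi\bigl(|B_\theta(x)\cap B_\theta(y)|\bigr)\,\mathrm d\theta\in[\Phi M(x,y),\,M(x,y)].
\]
Within a modality, $\phi(t)$ is replaced by $\sum_j|a_j|e_j(t)\le(1+\gamma)\one[t\ge1]$. In-modal inner products are therefore at most $(1+\gamma)M\le M+\gamma H$, and squared norms are at most $(1+\gamma)H$.

Give each image and each text one further private coordinate that raises its squared norm to $(1+\gamma)H$. Normalize, and set $1/\tau=(1+\gamma)H$. The similarities of this CLIP model are the inner products above, except that each datapoint has in-modal similarity $(1+\gamma)H$ with itself. By Assumption~\ref{as:scale}, that term adds at most $e^{\gamma H}$ to an in-modal partition function. Hence \eqref{eq:Mupper} gives
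\[
0\le\Lambda\le d+\log(m+1),\qquad\Lin\le\gamma H+d+\log(m+2).
\]
In particular, $G\le\gamma H+\Delta$ and $J\ge\Phi\,\E M(X,Y)-d-\log(m+1)$. The claim follows from \eqref{eq:Mlower}, since $0\le\Phi\le1$ and $5d+4\log m+\log(m+1)\le5d\log(4m)\le5d\log(4mH/d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The first lemma turns the retrieval gap into a bound on the variance of the embeddings.

\begin{lemma}\label{lem:var}
Suppose that both marginals are uniform on $e^H$ datapoints. For a CLIP model, put $u=g^\mX/\sqrt\tau$ and $v=g^\mY/\sqrt\tau$. Let $\bar u,\bar v$ be their means, $u_0=u-\bar u$, $v_0=v-\bar v$, and $\kappa=\Lambda-\bar u^\top\bar v$. Then:
\begin{enumerate}
\item[(i)] $\kappa\ge0$ and $J=\E_p[u_0(x)^\top v_0(y)]-\kappa$.
\item[(ii)] $\E_{p'}[u_0(x)^\top v_0(y)]\le H+\kappa$ for every distribution $p'$ with uniform marginals.
\item[(iii)] $\nor{u_0}_{L^2}\nor{v_0}_{L^2}\le H+G+\kappa$.
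\end{enumerate}
\end{lemma}

\begin{proof}
Jensen's inequality gives $\Lambda\ge\bar u^\top\bar v$. For every $p'$ with uniform marginals, $\E_{p'}S=\bar u^\top\bar v+\E_{p'}[u_0^\top v_0]$. This proves (i).

Keeping one term of each partition function shows that $\log\E_{p(y')}e^{S(x,y')}$ and $\log\E_{p(x')}e^{S(x',y)}$ are both at least $S(x,y)-H$. Averaging over $p'$ gives $\Lambda\ge\E_{p'}S-H$, which is (ii).

Keeping the diagonal terms in $\Lin$ gives
\[
\Lin+H\ge\tfrac12\bigl(\nor u_{L^2}^2+\nor v_{L^2}^2\bigr)\ge\nor{u_0}_{L^2}\nor{v_0}_{L^2}+\bar u^\top\bar v.
\]
Since $\Lin=G+\kappa+\bar u^\top\bar v$, this is (iii).
\end{proof}

\begin{remark}
The lemma does not depend on a query retrieving an exact copy of itself. Attach independent uniform variables on $[0,1]$ to $X$ and $Y$, so that exact copies have probability zero, and let $u,v$ denote the scaled embeddings averaged over these variables. Jensen's inequality gives the same lower bounds on $\Lambda$ and $\Lin$. The lemma and the bounds on CLIP in Theorems~\ref{thm:lower} and~\ref{thm:high} then hold with the same $H$.
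\end{remark}

Recall that the \emph{maximal correlation} of two random variables is the norm of the conditional expectation operator between them, restricted to functions of mean zero.

\begin{lemma}\label{lem:incl}
Let $V\subset V'$ be a uniform nested pair of subspaces of $\F_q^s$ with dimensions $a<b$. Their maximal correlation is at most $q^{-1/2}$.
\end{lemma}

\begin{proof}
Inserting a uniform intermediate subspace of dimension $a+1$ produces a Markov chain, so we may assume $b=a+1$. Write $(k)_q=(q^k-1)/(q-1)$, so that $(k)_q=q(k-1)_q+1$. Let $N_a$ be the $0/1$ inclusion matrix whose rows are the subspaces of dimension $a+1$ and whose columns are those of dimension $a$. Its row sums are $(a+1)_q$ and its column sums are $(s-a)_q$. Thus $N_a$ and $N_a^\top$ map zero-sum vectors to zero-sum vectors and have the same squared norm $\mu_a$ on them. The squared maximal correlation is $\mu_a/((a+1)_q(s-a)_q)$.

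Two distinct subspaces of dimension $a\ge1$ span dimension $a+1$ exactly when they meet in dimension $a-1$. Hence
\[
N_a^\top N_a=N_{a-1}N_{a-1}^\top+\bigl((s-a)_q-(a)_q\bigr)\mathrm{Id}.
\]
Starting from $\mu_0=0$, induction gives
\[
\mu_a\le q(a-1)_q(s-a)_q+(s-a)_q-(a)_q=q\,(a)_q(s-a-1)_q.
\]
Since $(k-1)_q/(k)_q\le1/q$, the squared maximal correlation is at most $1/q$.
\end{proof}

We now work in $L^2$ of the uniform distribution on chains. For $A\subseteq[m]$, let $E_A$ be the conditional expectation given $(x_i)_{i\in A}$, and let $T_t$ be the average of $E_A$ over all $A$ of size $t$.

\begin{lemma}\label{lem:es}
There are self-adjoint operators $D_1,\dots,D_m$ such that $T_t=E_\emptyset+\sum_je_j(t)D_j$ for $0\le t\le m$, and $\nor{\sum_j\pm D_j}^2\le1+9^mm^2q^{-1/2}$ for every choice of signs.
\end{lemma}

\begin{proof}
We first show, by induction on $|A\setminus B|\,|B\setminus A|$, that
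\begin{equation}\label{eq:commute}
\nor{E_AE_B-E_{A\cap B}}\le|A\setminus B|\,|B\setminus A|\,q^{-1/2}.
\end{equation}
For nested sets the left side is zero. Suppose next that $A=C\cup\{i\}$ and $B=C\cup\{j\}$ with distinct $i,j\notin C$, and condition on $(x_c)_{c\in C}$. If an element of $C$ lies between $i$ and $j$, then $x_i$ and $x_j$ are independent. Otherwise, let $W$ and $W'$ be the nearest fixed subspaces below and above them, allowing $0$ and the whole space. Then $x_i/W$ and $x_j/W$ form a uniform nested pair in $W'/W$, and Lemma~\ref{lem:incl} applies.

In the remaining case we may assume $|B\setminus A|\ge2$, by taking adjoints. Let $B'$ be $B$ with one element of $B\setminus A$ removed. Then $(A\cup B')\cap B=B'$ and
\[
E_AE_B-E_{A\cap B}=E_A\bigl(E_{A\cup B'}E_B-E_{B'}\bigr)+\bigl(E_AE_{B'}-E_{A\cap B'}\bigr).
\]
The induction hypothesis bounds the two terms by $|A\setminus B|q^{-1/2}$ and $|A\setminus B|(|B\setminus A|-1)q^{-1/2}$. This proves \eqref{eq:commute}.

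Now put $\Pi_B=\sum_{A\subseteq B}(-1)^{|B\setminus A|}E_A$ and $D_j=\sum_{|B|=j}\Pi_B$. M\"obius inversion gives $E_A=\sum_{B\subseteq A}\Pi_B$. A uniform set of size $t$ contains a given set of size $j$ with probability $e_j(t)$, which proves the formula for $T_t$.

Let $R=\sum_j\pm D_j$. It is a signed sum of at most $3^m$ operators $E_A$. By \eqref{eq:commute}, replacing every product $E_AE_{A'}$ in $R^2$ by $E_{A\cap A'}$ changes $R^2$ by at most $9^mm^2q^{-1/2}$ in norm. This replacement turns $\Pi_BE_{A'}$ into $\Pi_B$ if $B\subseteq A'$, and into $0$ otherwise, because the terms then cancel in pairs. It therefore turns $\Pi_B\Pi_{B'}$ into
\[
\sum_{A':\,B\subseteq A'\subseteq B'}(-1)^{|B'\setminus A'|}\,\Pi_B=\one[B=B']\,\Pi_B.
\]
So $R^2$ becomes $\sum_{B\ne\emptyset}\Pi_B=\mathrm{Id}-E_\emptyset$, which has norm at most $1$. Finally, $\nor R^2=\nor{R^2}$ because $R$ is self-adjoint.
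\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $n_i$ be the number of subspaces of dimension $n+i$. Then $e^H\ge n_i\ge q^{n^2}$. Each step that extends a chain up or down has at most $q^{2n+m+1}$ choices, so $e^H\le n_i\,q^{m(2n+m+1)}$. It follows that $\log n_i=(1-o(1))H$ as $n\to\infty$.

Assign distinct points of the unit circle to all subspaces. Represent a chain $x$ by the points of $x_1,\dots,x_m$, with weights $\sqrt{n_i/m}$. The encoder is shared and the marginals agree, so $G=0$. As $\sigma\to0$, the function $e^S$ converges uniformly to
\[
K(x,y):=\frac1m\sum_{i=1}^mn_i\,\one[x_i=y_i].
\]
Every row and column of $K$ has mean $1$, and $K\ge\min_in_i/m$ on the support of $p$. Hence the limit of $J$ is at least $\min_i\log n_i-\log m$, which exceeds $(1-\epsilon)H$ for large $n$. Also $I(X;Y)\le H$.

(b) The $\gamma$-feasible functions form a compact convex set. By the minimax theorem, there is a distribution $\nu$ on $[m]$ such that
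\begin{equation}\label{eq:minimax}
\sum_t\nu(t)\phi(t)\le\Phi:=\Phi_m(\gamma)\qquad\text{for every $\gamma$-feasible }\phi.
\end{equation}
Take a CLIP model with $G\le\gamma H+c$, and use the notation of Lemma~\ref{lem:var}. Let the operators act coordinatewise on vector-valued functions, and define
\[
\phi(t):=\ip{u_0,T_tv_0}_{L^2}=\sum_{j=1}^me_j(t)\,\ip{u_0,D_jv_0}_{L^2}.
\]
For $t\ge1$, this is the mean of $u_0(x)^\top v_0(y)$ in the chain model conditioned on $|A|=t$, which has uniform marginals. Lemma~\ref{lem:var}(i) and (ii) thus give $J=\sum_t\nu(t)\phi(t)-\kappa$ and $\phi\le H+\kappa$. We choose the signs in Lemma~\ref{lem:es} to match the coefficients of $\phi$. By the choice of $q$ and Lemma~\ref{lem:var}(iii),
\[
\nor\phi_*\le(1+\epsilon)\nor{u_0}_{L^2}\nor{v_0}_{L^2}\le(1+\epsilon)(H+G+\kappa)\le(1+\epsilon)(1+\gamma)(H+c+\kappa).
\]
So $\phi/((1+\epsilon)(H+c+\kappa))$ is $\gamma$-feasible, and \eqref{eq:minimax} yields
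\[
J\le(1+\epsilon)\Phi\cdot(H+c+\kappa)-\kappa.
\]
If $(1+\epsilon)\Phi\le1$, the claim follows from $\kappa\ge0$. Otherwise it follows from $J\le H$.

(c) For this $\nu$ we have $K=\exp(\PMI)$, which proves the first claim. By Proposition~\ref{prop:phi}(a), inequality \eqref{eq:minimax} holds for this $\nu$ and every $\gamma\ge0$, with $\frac{2+\gamma}{2m}$ in place of $\Phi$. The argument for (b), with $\gamma=\max\{G,0\}/H$ and $c=0$, proves the second claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:high}}\label{app:high}

\begin{proof}
Let $\mX=\mY=\F_2^n$, where $n$ is the least integer with $H:=n\log2\ge3\rho d$. For vectors $\omega_1,\dots,\omega_d\in\F_2^n$ and $A\subseteq[d]$, write $\omega_A=\sum_{i\in A}\omega_i$, and let
\[
\Xi:=\sum_{A\ne A'}\rho^{|A|+|A'|}\,\one[\omega_A=\omega_{A'}].
\]
If the $\omega_i$ are independent and uniform, then $\E\Xi\le e^{-H}(1+\rho)^{2d}\le e^{-\rho d}$. Fix vectors with $\Xi\le e^{-\rho d}$, and assume that $d$ is large enough for $e^{-\rho d}\le\rho^4$.

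Let $\chi_A(z)=(-1)^{\omega_A^\top z}$, $\chi_i=\chi_{\{i\}}$, $\Sigma=\sum_{i=1}^d\chi_i$, and $b=\operatorname{artanh}\rho$. Since $\prod_i(1\pm\rho\chi_i)=(1-\rho^2)^{d/2}e^{\pm b\Sigma}$, we have
\begin{align*}
F&:=(1-\rho^2)^{d/2}\cosh(b\Sigma)=\sum_{|A|\text{ even}}\rho^{|A|}\chi_A,\\
F_{\mathrm{odd}}&:=(1-\rho^2)^{d/2}\sinh(b\Sigma)=\sum_{|A|\text{ odd}}\rho^{|A|}\chi_A.
\end{align*}
The Fourier coefficient $\hat F(\omega)$ is the sum of $\rho^{|A|}$ over the sets $A$ of even size with $\omega_A=\omega$. In particular, $1\le\hat F(0)\le1+\Xi$. Define $p(x,y)=e^{-2H}F(x+y)/\hat F(0)$. This is a distribution with uniform marginals.

(a) Represent $x$ by the two points $\pm(\chi_1(x),\dots,\chi_d(x))/\sqrt d$ with weights $1$, and take $\sigma^2=1/(bd)$. Then $e^{S(x,y)}=4e^{-bd}\cosh(b\Sigma(x+y))$. Hence $S=\PMI+\mathrm{const}$, $J=I(X;Y)$, and $G=0$.

It remains to bound $I(X;Y)$ from below. For uniform $z$, every $\E[\chi_A(z)\chi_i(z)]$ is nonnegative, and it equals $1$ when $A=\{i\}$. Since $|F_{\mathrm{odd}}|\le F$, we get $\E[F|\Sigma|]\ge\E[F_{\mathrm{odd}}\Sigma]\ge\rho d$. Therefore $\E_p|\Sigma(X+Y)|\ge\rho d/(1+\Xi)$. Using $\cosh s\ge e^{|s|}/2$, we obtain
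\[
I(X;Y)\ge\frac d2\log(1-\rho^2)+\frac{b\rho d}{1+\Xi}-\log(2+2\Xi)\ge\frac{\rho^2d}2-O(1)
\]
as $d\to\infty$. The last step uses $b\rho+\frac12\log(1-\rho^2)=\int_0^\rho\operatorname{artanh}s\,\mathrm ds\ge\rho^2/2$. Since $H\le3\rho d+1$, this is at least $\rho H/7$ for large $d$.

(b) For $\omega\ne0$, every set that contributes to $\hat F(\omega)$ has size at least $2$. Expanding the square gives
\[
\hat F(\omega)^2\le\rho^2\hat F(\omega)+\Xi\le\rho^2\hat F(\omega)+\rho^4,
\]
so $0\le\hat F(\omega)\le2\rho^2$. The conditional expectation operator of $p$ is diagonal in the Fourier basis, with eigenvalues $\hat F(\omega)/\hat F(0)$. The maximal correlation of $X$ and $Y$ is thus at most $2\rho^2\le1$. By Lemma~\ref{lem:var}(i) and (iii), every CLIP model satisfies
\[
J\le2\rho^2\nor{u_0}_{L^2}\nor{v_0}_{L^2}-\kappa\le2\rho^2(H+G+\kappa)-\kappa\le2\rho^2(H+G).\qedhere
\]
\end{proof}

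\end{document}
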